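# Overfitting rates of the annealing stochastic approximation Monte Carlo algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Annealing stochastic approximation Monte Carlo (ASAMC) was introduced for neural network training, but its theory does not address the test error. We ask how fast it can overfit. Suppose that the loss is bounded, the desired sampling distribution is uniform, and the run starts from a data-independent prior. We show that during $t$ iterations on $N$ examples the generalization gap is $O\big(\sqrt{(\beta+\Gamma_t+m\log(2+t/m))/N}\big)$, where $\beta$ is the inverse temperature, $\Gamma_t$ is the sum of the gain factors, and $m$ is the number of subregions. The bound needs no mixing condition and does not involve the size of the network. For $\beta=0$, polynomial gains with exponent below one, $m\ge3$ and $t\ge616m$, it is attained up to a constant factor by specially constructed finite models. In particular, the self-adjusting weights can produce a constant gap even though their target distribution generalizes at the rate $N^{-1/2}$. Without space annealing, and with a fixed proposal, we prove a second bound that depends on $m$ only logarithmically. The linear cost of a fine partition is therefore caused by shrinking the sample space.

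**Keywords** Adaptive Markov chain Monte Carlo · Chaining · Generalization gap · Multilayer perceptron · Stochastic approximation · Wang–Landau algorithm

## 1 Introduction

A multilayer perceptron (MLP) with connection weights $x$ is commonly trained on independent examples $z_1,\dots,z_N$ by minimizing an energy

$$U(x)=\sum_{k=1}^N\ell(x,z_k)+\lambda|x|^2,\tag{1}$$

where $\ell(x,z)$ is the error on one example. Write $\hat L(x)=N^{-1}\sum_k\ell(x,z_k)$ for the training error and $L(x)=\mathbb E\,\ell(x,z)$ for the test error. Overfitting is measured by

$$\operatorname{gap}(x)=L(x)-\hat L(x).$$

Liang (2007) proposed to minimize (1) by annealing stochastic approximation Monte Carlo (ASAMC). This method builds on stochastic approximation Monte Carlo (SAMC; Liang et al. 2007), a form of the algorithm of Wang and Landau (2001). It cuts the sample space into $m$ subregions by energy and adds two devices to a Metropolis–Hastings chain.

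(a) *Self-adjustment.* At iteration $s$, the weight of the occupied subregion is raised by a gain factor $\gamma_s$, which makes that subregion less attractive.

(b) *Space annealing.* Subregions lying more than a margin $\Delta$ above the best energy found are discarded. We call the index of the highest remaining subregion the *ceiling*.

SAMC uses only (a). On three data sets, Liang found that ASAMC gave lower test errors than SAMC, simulated annealing and BFGS. The theory in that paper, and in later work such as Jacob and Ryder (2014) and Fort et al. (2014, 2015), concerns convergence and exit times for a fixed energy. We know of no analysis of how much either device can overfit.

Two general methods come closest. The first is description length (Dwork et al. 2015). If the proposals do not use the data, the data affect the run only through $t$ decisions to accept or reject, so the gap is $O(\sqrt{t/N})$. This is uninformative after about $N$ iterations.

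The second method is due to Harel et al. (2025). Consider a time-homogeneous Markov process that starts from a prior and has a Gibbs stationary law at inverse temperature $\beta$. They used the second law of thermodynamics to bound its gap by about $\sqrt{\beta/N}$ at any time, without a mixing condition. Dupuis et al. (2025) and Maurer et al. (2025) give further bounds for Markov algorithms. ASAMC falls outside the theorem of Harel et al., because it changes its target at every step in response to its own path.

In this paper we show that no time-uniform bound of that kind holds for ASAMC, and we find the bound that replaces it. Under the conditions of Sect. 2.1, one must add to $\beta$ the cumulative gain $\Gamma_t=\sum_{s=1}^t\gamma_s$ and a term of order $m\log(2+t/m)$. For gains of order $s^{-\eta}$ with $\eta<1$, both additions are necessary. With the other settings fixed, the worst-case time to overfit is then of order $N^{1/(1-\eta)}$. We also show that the linear dependence on $m$ comes from device (b).

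Our first upper bound uses the path reversal of Crooks (1998), with a count of possible feedback histories in the spirit of Sagawa and Ueda (2010). The count of ceiling movements resembles the analysis of the Ladder by Blum and Hardt (2015). The new observations are that the thermodynamic work done by device (a) equals $\Gamma_t$ on every path, and that the history of the weights need not be counted. Our second upper bound applies chaining (Dudley 1967) to the path of the weights, whereas Asadi et al. (2018) chain over the hypothesis space. Our lower bounds use the majority-vote attack of Blum and Hardt (2015), and one of them is driven by a mechanism related to Brownian motors (Reimann 2002).

Section 2 describes the algorithms and the bounds. Section 3 constructs two examples that attain them. Section 4 discusses limitations, and Sect. 5 concludes. The theorems and their proofs are in the Appendix.

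## 2 Generalization of SAMC and ASAMC

### 2.1 The algorithms

Let $S=(z_1,\dots,z_N)$ be an i.i.d. sample, and let $\mathcal X$ be a finite set or a Borel subset of a Euclidean space. The following conditions hold throughout.

(A$_1$) The loss $\ell$ takes values in $[0,1]$.

(A$_2$) The initial point $x_0$ is drawn from a prior $\mu$ that does not depend on $S$.

(A$_3$) The unweighted target is $\nu(dx)=\psi(x)\mu(dx)$, where $e^{-\beta}\le\psi\le1$ for a constant $\beta\geq 0$.

(A$_4$) The gains $\gamma_s\in(0,1]$ are deterministic, and the desired sampling distribution over the subregions is uniform.

The energy $U$, the function $\psi$ and the proposal kernel $Q$ may depend on $S$ in any measurable way. For example, take $\mu(dx)\propto e^{-\lambda|x|^2/\tau}dx$ on a box and $\psi=e^{-N\hat L/\tau}$. Then $\nu$ is the Boltzmann measure of (1) at temperature $\tau$, and $\beta=N/\tau$.

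Cut points $-\infty=u_0<u_1<\dots<u_m=\infty$ define the subregions $E_i=\{u_{i-1}<U\le u_i\}$. Put $\varpi(u)=i$ when $u_{i-1}<u\le u_i$, and put $J(x)=\varpi(U(x))$. Let $r(x,y)$ be the Hastings ratio of $Q$ for $\nu$, defined for general kernels as in Tierney (1998). For weights $\theta\in\mathbb R^m$ and a ceiling $c$, set

$$\alpha_{\theta,c}(x,y)=\min\{1,r(x,y)e^{\theta(J(x))-\theta(J(y))}\}\,\mathbf 1\{J(x)\le c,\ J(y)\le c\}.\tag{2}$$

*ASAMC algorithm:* Start with $\theta_0=0$ and $c_0=\varpi(U(x_0)+\Delta)$. For $s=1,2,\dots$:

(i) Draw $y\sim Q(x_{s-1},\cdot)$. With probability $\alpha_{\theta_{s-1},c_{s-1}}(x_{s-1},y)$ put $x_s=y$. Otherwise put $x_s=x_{s-1}$.

(ii) Obtain $\theta_s$ by adding $\gamma_s$ to coordinate $J(x_s)$ of $\theta_{s-1}$.

(iii) Put $c_s=\min\{c_{s-1},\varpi(U(x_s)+\Delta)\}$.

The output $x_t^*$ is a point of least energy among $x_0,\dots,x_t$. SAMC is the same algorithm with $c_s\equiv m$. Liang (2007) also shifts all weights by a common amount at each step, which does not affect (2). The gains in that paper are

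$$\gamma_s=\{t_0/\max(t_0,s)\}^{\eta},\tag{3}$$

with $\eta=0.6$ in the experiments.

Let $K_{\theta,c}$ denote the kernel of step (i). It is reversible for $e^{-\theta(J(x))}\nu(dx)$. Its flow of accepted moves is the symmetric measure

$$F_{\theta,c}(dx,dy)=\mathbf 1\{J(x)\le c,\ J(y)\le c\}\min\big\{e^{-\theta(J(x))}\nu(dx)Q(x,dy),\ e^{-\theta(J(y))}\nu(dy)Q(y,dx)\big\}.\tag{4}$$

### 2.2 Bounds on the generalization gap

Define

$$I_t=\beta+\Gamma_t+4m\{1+\log(1+t/m)\}.$$

Theorem 6.1 shows that either algorithm visits a set $A$ by time $t$ with probability at most $e^{I_t}\mu(A)$. Consequently, with probability at least $1-\delta$ over the sample and the run,

$$\max_{s\le t}\operatorname{gap}(x_s)\le\sqrt{\frac{I_t+\log(1/\delta)}{2N}}.\tag{5}$$

Theorem 6.2 treats fine partitions. If the ceiling changes at most $R$ times, then

$$\mathbb E\max_{s\le t}\operatorname{gap}(x_s)_+\le18\sqrt{B_t/N},\qquad B_t=\beta+(1+\Gamma_t+R)\log(8mt).\tag{6}$$

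For SAMC we have $R=0$.

To discuss sharpness, fix the gains and take $U=\hat L$ and $\psi\equiv1$, so that $\beta=0$. Let $G(N,t,m)$ be the supremum of $\mathbb E\operatorname{gap}(x_t^*)_+$ over all finite models. The prior, loss, data distribution, cut points and margin are free. The proposal is required to be $\mu$-reversible and independent of the data.

For the gains (3) with $0\le\eta<1$, and for $m\ge3$ and $t\ge616m$, Corollary 6.1 gives

$$G_{\rm ASAMC}(N,t,m)\asymp\min\left\{1,\sqrt{\frac{\Gamma_t+m\log(t/m)}{N}}\right\}.\tag{7}$$

For the same gains and $m\ge3$, once $\Gamma_t$ exceeds a constant, it also gives

$$\min\left\{1,\sqrt{\Gamma_t/N}\right\}\lesssim G_{\rm SAMC}(N,t,m)\lesssim\sqrt{\Gamma_t\log(8mt)/N}.\tag{8}$$

All these constants depend only on $\eta$. The bounds bear on several choices left to the user.

- *Gain factor.* For fixed $m\ge3$, $t_0$ and $\eta<1$, the worst-case gap (7) tends to zero exactly when $t=o(N^{1/(1-\eta)})$. For $\eta=0.6$ the threshold is $N^{2.5}$, whereas description length requires $t=o(N)$.

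- *Partition.* With $m=N$, ASAMC can have a constant gap after $616N$ iterations. SAMC cannot until $\Gamma_t\log(8Nt)$ is of order $N$.

- *Margin.* Suppose that step (iii) is performed only when the best energy has fallen by $\Delta$ since the ceiling was last set. Then (6) holds with $R\le(\sup U-\inf U)/\Delta$. For this variant the partition again enters only through $\log m$.

- *Random labels.* Suppose that the labels are independent fair coins, as in the randomization test of Zhang et al. (2017), and that $\ell$ is the misclassification loss. Then $L\equiv1/2$. By (5), the probability of reaching training error $1/4$ by time $t$ is at most $e^{I_t-N/8}$, for an MLP of any size.

## 3 Two overfitting examples

In both examples $U=\hat L$, $\psi\equiv1$, and $Q$ is $\mu$-reversible, so $r=1$. Each example $z$ is a vector of independent fair signs. Proposal probability not assigned below is placed on the current state. For odd $d$, $\operatorname{Maj}$ denotes the sign of a sum of $d$ signs.

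### 3.1 Overfitting by self-adjustment

Let $z=(z^1,\dots,z^d)$. Take $u_1=1/4$, $u_2=3/4$ and $\Delta=1/2$, and place any further cut points above 2.

There is a waiting state $\star$ with constant loss 1, so $\star\in E_3$. For each depth $n=0,\dots,2d$ and each $\sigma\in\{\pm1\}^{\lceil n/2\rceil}$, there is a *station* $(n,\sigma)$ consisting of a rear state and a front state. Table 1 gives their losses.

**Table 1** Losses and subregions in the first example

| Depth | Rear state | Front state |
|---|---|---|
| $n<2d$, even | $1/4$, in $E_1$ | $1/2$, in $E_2$ |
| $n=2j-1$ | $\frac34-\frac18\sigma_j\big(z^j+\frac1{2N}\big)$, in $E_2$ or $E_3$ | $1/4$, in $E_1$ |
| $n=2d$ | $\frac14\{1-\operatorname{Maj}(\sigma_1z^1,\dots,\sigma_dz^d)\}$ | $1/2$, in $E_2$ |

The proposal has a parameter $\omega\le1/16$.

- Within a station, the rear proposes the front with probability $2^{-11}$. The reverse proposal has probability $1/2$.
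- The front of $(n,\sigma)$ proposes the rear of $(n+1,\sigma')$ with probability $\omega$, for each $\sigma'$ that equals or extends $\sigma$. The reverse proposal has probability $\omega/32$.
- The state $\star$ and the rear at depth 0 propose each other with probability $1/t$.

The reversible prior gives mass $2^{-5n}\mu(\star)$ to each rear at depth $n$, and $2^{-10}$ times as much to each front. Summing shows that $\mu(\star)>1/3$. Hence each of $E_1,E_2,E_3$ has mass at least $2^{-12}$.

The flat-histogram target therefore has density at most $2^{12}$ with respect to $\mu$, and a draw from it has expected gap $O(N^{-1/2})$. The same is true of each iterate of a chain whose weights are frozen at their ideal values $\log\mu(E_i)$.

The adaptive chain behaves differently. Put $\sigma_j^*=\operatorname{sign}(\sum_kz_k^j+1/2)$. A rear at depth $2j-1$ lies in $E_2$ if $\sigma_j=\sigma_j^*$, and in $E_3$ otherwise. Exactly one path from depth 0 to depth $2d$ thus avoids $E_3$, and it ends at a majority vote fitted to the sample.

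The prior mass falls by a factor of 32 at each station on this path. However, each intermediate station has one state in $E_1$ and one in $E_2$. Flattening the histogram forces the chain to spend comparable time in the two, although the front has far less mass. The chain therefore drifts forward. Theorem 6.3 shows that, with probability bounded below, it covers a distance proportional to $t\gamma_t$.

### 3.2 Overfitting by space annealing

Let $z=(z^{j,i})$ with $1\le j\le d$ and $1\le i\le n$, where $d\le m-2$. Put $h=1/(4m)$, $u_i=1/2+(i-1)h$ for $1\le i<m$, and $\Delta=h/4$. Fix $b\in(0,1)$.

For each sequence $(i_1,\dots,i_j)$ with $0\le j\le d$ there is a *landing* of depth $j$. For $j\ge1$, a *door* joins it to the landing $(i_1,\dots,i_{j-1})$. The losses are as follows.

- A landing of depth $j<d$ has constant loss $u_{d+1-j}-h/2$.
- The door leading to $(i_1,\dots,i_j)$ has loss $u_{d+2-j}+h(b-z^{j,i_j})/8$.
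- A landing of depth $d$ has loss $1/2-\operatorname{Maj}(z^{1,i_1},\dots,z^{d,i_d})/4$.

These states form a rooted tree. Each state proposes its parent, if it has one, with probability $1/2$. It proposes a uniformly chosen child, if it has any, with probability $1/4$. Under the reversible prior the mass halves from each layer to the next, so the root has mass at least $1/2$.

Call the coordinate $(j,i)$ *open* if $N^{-1}\sum_kz_k^{j,i}\ge b$. A door with an open coordinate lies in the same subregion as its parent landing. Any other door lies one subregion higher, and so above the ceiling. Each new landing of depth below $d$ lowers the ceiling by one and prevents a return. The algorithm thus collects $d$ coordinates with unusually large sample means. Theorem 6.4 bounds the resulting gap from below.

## 4 Discussion and future work

The lower bounds are worst-case statements. The models and proposals of Sect. 3 were built for the purpose, and we do not claim that an MLP with Gaussian proposals attains (7).

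The upper bounds are intended for large models with $\beta$, $\Gamma_t$ and $m\log t$ small compared with $N$. They do not explain the test errors reported by Liang (2007). In those experiments $\tau=1$, $\Gamma_t\approx2\times10^4$ and $N\le3065$, so (5) and (6) are vacuous.

Two gaps remain. The two sides of (8) differ by a logarithmic factor. Also, for $\eta=1$ the upper bounds still hold, but Theorem 6.3 then yields $t_0$ where they have $\Gamma_t\approx t_0\log t$.

## 5 Conclusion

For bounded losses, a uniform desired distribution and a start from the prior, we have bounded the generalization gap of ASAMC without reference to mixing or network size. The bound is sharp in the worst case under the conditions of (7). Self-adjustment contributes the sum of the gain factors, and it can do so even when the ideal weights are bounded. Space annealing contributes a logarithmic term for each subregion.

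## Appendix

Section 6.1 collects preliminary facts. Section 6.2 proves the upper bounds, and Sect. 6.3 proves the lower bounds.

### 6.1 Preliminary results

We use the following standard facts. For (F$_2$) and (F$_3$), see Cover and Thomas (2006).

(F$_1$) By the inequality of Hoeffding (1963) and Fubini's theorem, $\mathbb E\,\mu\{x:\operatorname{gap}(x)\ge u\}\le e^{-2Nu^2}$ for $u>0$.

(F$_2$) Every probability measure $P$ satisfies $P(A)\log(1/\mu(A))\le\mathrm{KL}(P\|\mu)+\log2$.

(F$_3$) Conditioning on an additional finite-valued variable raises an expected log conditional density by a conditional mutual information. This lies between zero and the conditional entropy of that variable.

(F$_4$) The Paley–Zygmund inequality states that $\mathbb P(X\ge a\mathbb EX)\ge(1-a)^2(\mathbb EX)^2/\mathbb EX^2$ for $X\ge0$ and $0<a<1$.

**Lemma 6.1** *Let $d$ be odd, and let $\xi_1,\dots,\xi_d$ be independent signs with means at least $b\ge0$. If $b^2d\le1/2$, then $\mathbb E\operatorname{Maj}(\xi)\ge b\sqrt d/2$.*

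*Proof* By monotonicity we may take all the means equal to $b$. Write $d=2k+1$. As a function of the common mean $v\in[0,b]$, the expectation has derivative

$$d\binom{2k}{k}4^{-k}(1-v^2)^k\ge d\cdot\frac1{\sqrt{2d}}\cdot\frac34\ge\frac{\sqrt d}2.$$

It vanishes at $v=0$. □

### 6.2 Two upper bounds

**Theorem 6.1** *Assume* (A$_1$)–(A$_4$). *For SAMC and ASAMC, every sample $S$, every $t\ge1$ and every measurable set $A$,*

$$\mathbb P(x_s\in A\text{ for some }s\le t\mid S)\le e^{I_t}\mu(A).\tag{9}$$

*Hence* (5) *holds, and $\mathbb E\max_{s\le t}\operatorname{gap}(x_s)_+\le\sqrt{(I_t+1)/(2N)}$.*

*Remark* The proof also allows $Q$ to follow a deterministic schedule, as it does in the benchmark experiments of Liang (2007).

*Proof* Fix $S$. Divide the paths $(x_0,\dots,x_t)$ into finitely many classes according to the values of $j_s=J(x_s)$ and $\varpi(U(x_s)+\Delta)$ for $0\le s\le t$. On each class, the weights, the ceilings and the kernels $K_s=K_{\theta_s,c_s}$ are fixed. Step (ii) gives

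$$\sum_{s=0}^{t-1}\{\theta_s(j_s)-\theta_s(j_{s+1})\}=\Gamma_t-\theta_t(j_t).$$

Applying reversibility at each step, we obtain on each class

$$\nu(dx_0)\prod_{s=0}^{t-1}K_s(x_s,dx_{s+1})=e^{\Gamma_t-\theta_t(j_t)}\,\nu(dx_t)\prod_{s=0}^{t-1}K_s(x_{s+1},dx_s).\tag{10}$$

We must sum the right side over the classes. Put $a=m/t$, and let $\hat\theta$ be $\theta_t$ rounded down to the grid $(a\mathbb Z)^m$. Group the classes according to $\hat\theta$ and $(c_0,\dots,c_{t-1})$.

Within one group, define

$$\hat\theta_s(i)=\hat\theta(i)-\sum_{k=s+1}^t\gamma_k\mathbf 1\{J(x_k)=i\}.$$

This vector is a function of $x_{s+1},\dots,x_t$ alone, and $\theta_s-\hat\theta_s\in[0,a)^m$. Let $\alpha_s^\pm$ be (2) with $(\theta,c,r)$ replaced by $(\hat\theta_s,c_s,e^{\pm a}r)$. Then $\alpha_s^-\le\alpha_{\theta_s,c_s}\le\alpha_s^+$ and $\alpha_s^+-\alpha_s^-\le2a$. Therefore $K_s$ is dominated by

$$\bar K_s(x,dy)=Q(x,dy)\alpha_s^+(x,y)+\delta_x(dy)\Big\{1-\int Q(x,dy')\alpha_s^-(x,y')\Big\},$$

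which has total mass at most $1+2a$.

Replace $K_s$ by $\bar K_s$ on the right of (10). All classes in the group are now disjoint sets under a single measure. Integrate out $x_0,x_1,\dots,x_{t-1}$ in that order, and use $e^{-\beta}\mu\le\nu\le\mu$ and $\theta_t\ge0$. The contribution of the group to $\mathbb P(x_t\in A\mid S)$ is at most

$$e^{\beta+\Gamma_t}(1+2a)^t\mu(A)\le e^{\beta+\Gamma_t+2m}\mu(A).$$

There are at most $\binom{t+m}m\le e^m(1+t/m)^m$ non-increasing ceiling sequences. The coordinates of $\hat\theta/a$ are non-negative integers with sum at most $t^2/m$, so $\hat\theta$ takes at most $e^m(1+t/m)^{2m}$ values. Thus

$$\mathbb P(x_t\in A\mid S)\le e^{\beta+\Gamma_t+4m}(1+t/m)^{3m}\mu(A).$$

This bound increases with $t$ and also holds at $t=0$. Summing over the $t+1\le(1+t/m)^m$ times proves (9).

Finally, take $A=\{\operatorname{gap}\ge u\}$ and use (F$_1$). This gives $\mathbb P(\max_s\operatorname{gap}(x_s)\ge u)\le e^{I_t-2Nu^2}$, which implies (5). Integrating gives $2N\,\mathbb E\max_s\operatorname{gap}(x_s)_+^2\le I_t+1$, and the last claim follows. □

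**Theorem 6.2** *Assume* (A$_1$)–(A$_4$), *and let $Q$ be the same at every iteration. Replace step* (iii) *by any rule under which $c_s$ is determined by $S,x_0,\dots,x_s$ and changes at most $R$ times. Then, for every $S$, every $t\ge1$ and every measurable $A$ with $0<\mu(A)<1$,*

$$\mathbb P(x_s\in A\text{ for some }s\le t\mid S)\le\frac{75B_t}{\log(1/\mu(A))}.\tag{11}$$

*Hence* (6) *holds.*

*Proof* Fix $S$ and an integer $q\ge0$. For $0\le j\le q$, put $\epsilon_j=2^{-j}/12$, and let $\theta^j$ be $\theta$ rounded down to the grid $(\epsilon_j\mathbb Z)^m$. Put $\theta^{q+1}=\theta$ and $\nu^0(dx)=e^{-\theta^0(J(x))}\nu(dx)$.

*Step 1: slowing the chain.* Define a process $X_n$ on ticks $n=0,\dots,T$, where $T=6t$. At each tick it performs the next iteration of the algorithm with probability

$$\tfrac12\exp\{\theta^0(J(x))-\theta(J(x))\},$$

where $x$ and $\theta$ are the current values. Otherwise it idles. It stops permanently when it is in $A$ or has completed $t$ iterations.

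Given the run, each iteration takes a geometric number of ticks with mean less than 3. By Markov's inequality, the left side of (11) is at most $2\mathbb P(X_T\in A)$.

Write $K=K_{\theta^0,c}$ and $M(dx,dy)=\nu^0(dx)K(x,dy)$. The measure $M$ is symmetric. Put $\kappa_j=dF_{\theta^j,c}/dF_{\theta^0,c}$ off the diagonal, and $\kappa_j=1$ on it. By (4), these functions are symmetric and satisfy

$$\tfrac12\le\kappa_j\le1,\qquad|\kappa_{j+1}-\kappa_j|\le\epsilon_j.$$

Under $\nu^0$, the off-diagonal flow of one tick is $\frac12F_{\theta,c}=\frac12\kappa_{q+1}M$. For given $(\theta,c)$, a tick therefore sends a density $g$ with respect to $\nu^0$ to

$$g(x)-\frac12\int\kappa_{q+1}(x,y)\{g(x)-g(y)\}K(x,dy).\tag{12}$$

*Step 2: one entropy for each scale.* For $0\le j\le q+1$, let $H_n^j$ be the history up to tick $n$ of $\theta^j$, the ceiling and the indicator of having stopped. Each history takes finitely many values, and $H_n^{j+1}$ determines $H_n^j$.

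Let $\mathcal S_j(n)$ be the expected logarithm, evaluated at $X_n$, of the conditional density of $X_n$ given $H_n^j$. The density is taken with respect to the current $\nu^0$. These densities exist and are bounded, by induction from (12). Since $\nu^0\le\mu$, (F$_3$) gives

$$\mathcal S_j(n)\ge\mathrm{KL}(\operatorname{Law}(X_n)\|\mu)\ge0.\tag{13}$$

Initially $\mathcal S_j(0)\le\beta+\mathrm H(H_0^j)$, where $\mathrm H$ denotes Shannon entropy.

Split each tick into three parts. First move the point, keeping the old history and the old $\nu^0$. Call the resulting change in $\mathcal S_j$ the *movement term*. Next reveal the new history, which adds at most $\mathrm H(H_{n+1}^j\mid H_n^j)$ by (F$_3$). Finally update $\nu^0$, which adds the expected increase of $\theta^0$ in the occupied subregion. These increases sum to at most $\Gamma_t$. Hence

$$\mathcal S_j(T)\le\beta+\Gamma_t+\mathrm H(H_T^j)+\text{the sum of the movement terms at scale }j.\tag{14}$$

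*Step 3: the movement terms.* We claim that at each tick the movement terms, weighted by $3^{-j}$, have a non-positive sum. Stopped histories contribute zero and are omitted.

For a value $h$ of one of the histories, let $g_h$ be the density of $\mathbb P(X_n\in dx,\text{ history}=h)$ with respect to $\nu^0$. For any function $g$, write $g^\pm=g(x)\pm g(y)$. We use the convention $0/0=0$.

Fix $j$ and a value $h$ of $H_n^j$, and put $f=g_h$. Let $\mathcal R_k$ be the set of values of $H_n^k$ compatible with $h$, for $k\ge j$. Sum (12) over $\mathcal R_{q+1}$ and telescope $\kappa_{q+1}-\kappa_j$. The density after the move is $\int w(x,y)K(x,dy)$, where

$$w(x,y)=f(x)-\tfrac12(\kappa_jf^-+e),\qquad e=\sum_{k=j}^q\ \sum_{h'\in\mathcal R_{k+1}}(\kappa_{k+1}-\kappa_k)\,g_{h'}^-.$$

Here we used that $\kappa_{k+1}-\kappa_k$ is determined by $H_n^{k+1}$.

Clearly $|e|\le f^+/6$. Put $\chi_k^2=\sum_{h'\in\mathcal R_k}(g_{h'}^-)^2/g_{h'}^+$. Since $\sum_k3^{k+1}\epsilon_k^2\le1/12$, two applications of the Cauchy–Schwarz inequality give

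$$\frac{e^2}{f^+}\le\Big(\sum_{k=j}^q\epsilon_k\chi_{k+1}\Big)^2\le\frac1{12}\sum_{k=j+1}^{q+1}3^{-k}\chi_k^2.\tag{15}$$

Let $\Phi(v)=v\log v$ and $\phi(v)=\{\Phi(1+v)+\Phi(1-v)\}/2$. On $[-1,1]$, the function $\phi$ is convex and satisfies $v^2/2\le\phi(v)\le v^2$. Put $u=f^-/f^+$ and $v=-e/(\kappa_jf^+)$, both of which lie in $[-1,1]$.

The numbers $w(x,y)$ and $w(y,x)$ have sum $f^+$ and difference $f^+\{(1-\kappa_j)u+\kappa_jv\}$. Therefore

$$\begin{aligned}
&\Phi(w(x,y))+\Phi(w(y,x))-\Phi(f(x))-\Phi(f(y))\\
&\qquad=f^+\big[\phi((1-\kappa_j)u+\kappa_jv)-\phi(u)\big]\\
&\qquad\le f^+\kappa_j(v^2-u^2/2)\ \le\ \frac{2e^2}{f^+}-\frac{\chi_j^2}4.
\end{aligned}\tag{16}$$

Let $\mathcal D_k=\sum_{h'}\int(g_{h'}^-)^2/g_{h'}^+\,dM$, where the sum is over all unstopped values of $H_n^k$, each with its own $M$. Apply Jensen's inequality to $\Phi\big(\int w(x,y)K(x,dy)\big)$, use the symmetry of $M$, and sum over $h$. By (15) and (16), the movement term at scale $j$ is at most

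$$\frac12\Big(\frac16\sum_{k=0}^{q+1}3^{-k}\mathcal D_k-\frac14\mathcal D_j\Big).$$

The claim follows because $\sum_j3^{-j}\le3/2$.

*Step 4: counting histories.* Let $j\le q$. The path of $\theta^j$ consists of at most $\Gamma_t/\epsilon_j$ increments of size $\epsilon_j$, each specified by a tick and a coordinate. Each change of ceiling is specified by a tick and a value. Including the initial ceiling and the stopping tick, we get

$$\mathrm H(H_T^j)\le(12\cdot2^j\Gamma_t+R+2)\log(8mt).$$

The entropy of the exact history $H_T^{q+1}$ is finite and does not depend on $q$.

Multiply (14) by $3^{-j}$, sum over $j$, and let $q\to\infty$. By (13) and Step 3,

$$\mathrm{KL}(\operatorname{Law}(X_T)\|\mu)\le\tfrac32(\beta+\Gamma_t)+(36\Gamma_t+\tfrac32R+3)\log(8mt).$$

Now (F$_2$) and Step 1 give (11). They also show that a $\mu$-null set is almost surely not visited.

By (F$_1$) and Markov's inequality, $\mu\{\operatorname{gap}\ge u\}\le e^{-Nu^2}$ except for samples of probability at most $e^{-Nu^2}$. So $\mathbb P(\max_s\operatorname{gap}(x_s)\ge u)\le\min\{1,76B_t/(Nu^2)\}$. Integrating over $u>0$ proves (6). □

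### 6.3 Two lower bounds

**Theorem 6.3** *There is an absolute constant $C$ with the following property. Suppose that $m\ge3$, that the gains are non-increasing with $\gamma_s\le2\gamma_t$ for $t/2\le s\le t$, and that $t\gamma_t\ge C$. Then, for both SAMC and ASAMC,*

$$G(N,t,m)\ge C^{-1}\min\{1,\sqrt{t\gamma_t/N}\}.$$

*Proof* Use the model of Sect. 3.1, with $\omega$ and $d$ chosen below. Put $\gamma=\gamma_t$, $g=t\gamma$ and $T=\lfloor t/8\rfloor$. We may take $g$, and hence $t$, larger than any absolute constant.

*Step 1: reduction to a walk on a path.* A run starting at $\star$ moves to depth 0 at a geometric time $\zeta$ with mean $t$. With probability at least $1/60$, the run starts at $\star$ and $t/2+1\le\zeta\le3t/4$. Condition on such a value of $\zeta$, and consider the next $T$ iterations.

For ASAMC the ceiling is now 2, so $E_3$ cannot be entered. For SAMC we have $\theta(3)\ge g/2$, while $\theta(1),\theta(2)\le g/4+2$ throughout these iterations. Each iteration proposes a move into $E_3$ with probability at most $\max(\omega,1/t)$. This is at most $\gamma$, since we will choose $\omega\le\gamma$. The probability that any such move is accepted is thus at most $ge^{2-g/4}\le1/2000$.

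Define an ideal walk by suppressing the moves into $E_3$ and continuing the pattern of stations along $\sigma^*$ indefinitely. Its law does not depend on the sample. At even depths the rear is in $E_1$ and the front is in $E_2$. At odd depths the reverse holds. Moves between stations stay within one subregion and are always accepted.

*Step 2: the two weights stay close.* For the ideal walk, put $D_s=\theta_s(1)-\theta_s(2)$. We use an exponential drift argument as in Hajek (1982). Set $W=3\cdot2^{11}$ and $Z_s=D_s+W\gamma\mathbf 1\{x_s\in E_1\}$. The increments of $Z_s$ are at most $(W+2)\gamma$ in absolute value.

Suppose that $D_s\ge\log(2W+6)$. From $E_1$ the walk enters $E_2$ with probability at least $2^{-11}$, so the mean increment is at most $2\gamma-2^{-11}W\gamma=-\gamma$. From $E_2$ it enters $E_1$ with probability at most $e^{-D_s}$, so the mean increment is at most $-\gamma+(W+3)\gamma e^{-D_s}\le-\gamma/2$.

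Take $a=1/\{4(W+2)^2\}$ and use $e^v\le1+v+v^2$ for $|v|\le1$. In both cases the conditional mean of $e^{aZ_{s+1}}$ is at most $(1-a\gamma/4)e^{aZ_s}$. When $D_s<\log(2W+6)$, the variable $e^{aZ_s}$ is bounded by an absolute constant and changes by $O(\gamma)$. Hence

$$\mathbb Ee^{aZ_{s+1}}\le(1-a\gamma/4)\,\mathbb Ee^{aZ_s}+O(\gamma).$$

The same argument applies with $E_1$ and $E_2$ exchanged. Since $|D_\zeta|\le1$, it follows that $\mathbb E|D_s|\le C_0$ for $\zeta\le s\le\zeta+T$. Here $C_0\ge1$ is an absolute constant, independent of $\omega$. Choose $\omega=\gamma/(16C_0)$.

*Step 3: the walk advances.* Let $n_s$ be the depth, let $V_s$ indicate that the walk is at a front, and put $Y_s=(-1)^{n_s}D_s$. Then

$$Y_s-Y_{s-1}=\gamma_s(1-2V_s)-2Y_{s-1}\mathbf 1\{n_s\ne n_{s-1}\}.$$

Given the past, the depth changes with probability at most $\omega$. Summing over $\zeta<s\le\zeta+T$ gives

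$$\sum_s\gamma_s(1-2\mathbb EV_s)\le2C_0+2C_0\omega T\le\gamma T/4.$$

Since $\gamma\le\gamma_s\le2\gamma$, we obtain $\sum_s\mathbb EV_s\ge3T/16$. Hence $\sum_s\mathbb EV_{s-1}\ge T/8$, and

$$\mathbb En_{\zeta+T}\ge\omega T/8-\omega T/32\ge\omega T/11.$$

The number of forward moves is dominated by a binomial variable with parameters $T$ and $\omega$. As $\omega T\ge1$, this gives $\mathbb En_{\zeta+T}^2\le2(\omega T)^2$. By (F$_4$), the walk reaches depth $\omega T/22$ with probability at least $1/1000$.

*Step 4: the gap.* Let $d$ be the largest odd integer not exceeding $\min\{N,\omega T/44\}$, so that $d\asymp\min\{N,g\}$. Put

$$\rho=\frac1N\sum_{k=1}^N\operatorname{Maj}(\sigma_1^*z_k^1,\dots,\sigma_d^*z_k^d).$$

The rear of $(2d,\sigma^*)$ has training error $(1-\rho)/4$, and it lies in $E_1$ when $\rho\ge0$. For each such sample, the run can be coupled to agree with the ideal walk until it reaches this state or enters $E_3$. It therefore reaches this state by time $t$ with probability at least $(1/60)(1/2000)$. Every state has test error at least $1/4$, so on this event $\operatorname{gap}(x_t^*)\ge\rho/4$.

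For fixed $k$, the signs $\sigma_j^*z_k^j$ are independent. Their mean is $N^{-1}\mathbb E|\sum_iz_i^j|$. This is at least $(3N)^{-1/2}$ by Hölder's inequality, since the sum has second moment $N$ and fourth moment at most $3N^2$. Lemma 6.1 gives $\mathbb E\rho_+\ge\frac12\sqrt{d/(3N)}$, which completes the proof. □

**Theorem 6.4** *There is an absolute constant $C$ such that, for all gains satisfying* (A$_4$), *all $m\ge3$ and all $t\ge616m$,*

$$G_{\rm ASAMC}(N,t,m)\ge C^{-1}\min\{1,\sqrt{m\log(t/m)/N}\}.$$

*Proof* Use the model of Sect. 3.2. Let $d$ be the largest odd integer not exceeding $\min\{m-2,N\}$, and put

$$p=\min\big\{\lfloor N/d\rfloor,\ \lfloor\log_{11}(t/(56d))\rfloor\big\},\qquad b=\sqrt{p/(8N)}.$$

Then $p\ge1$, $b^2d\le1/8$ and $pd\gtrsim\min\{N,m\log(t/m)\}$.

Split the sample into $p$ blocks, each of size at least $N/(2p)$. By (F$_4$) and symmetry, a sum of $k$ fair signs is at least $\sqrt k/2$ with probability at least $3/32$. If this occurs in every block, the total is at least $bN$. So each coordinate is open with probability at least $11^{-p}$. Choose $n$ so large that, with probability at least $1/2$, a fraction at least $11^{-p}/2$ of the coordinates is open at every depth.

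Suppose that this occurs and that the run starts at the root. Moves between a landing and its open child doors stay within one subregion and are accepted. A proposed move to the next landing of depth below $d$ is also accepted, because that subregion is unvisited and has weight zero. The new ceiling then prevents a return.

A landing proposes an open child door with probability at least $11^{-p}/8$. From a door, a move is proposed with probability $3/4$, and one third of these proposals are forward. The mean time from arrival at a landing to the proposal of the next landing is thus at most

$$3(8\cdot11^p+4/3)\le28\cdot11^p.$$

Since $28d\cdot11^p\le t/2$, a landing of depth $d$ is proposed by time $t$ with conditional probability at least $1/2$. The unconditional probability is at least $1/8$.

Until the first such proposal, the run depends on the sample only through the set of open coordinates. Condition on this set and on the run up to that proposal. The $d$ selected columns $(z_k^{j,i_j})_{k\le N}$ are then independent, and each is conditioned only on being open. By exchangeability, each entry has mean at least $b$. Lemma 6.1 shows that

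$$\rho=\frac1N\sum_k\operatorname{Maj}(z_k^{1,i_1},\dots,z_k^{d,i_d})$$

has conditional mean at least $b\sqrt d/2$.

If $\rho\ge0$, the proposed landing lies in the unvisited subregion $E_1$ and is accepted. Its training error is $1/2-\rho/4$, and every state has test error at least $1/2$. Therefore $\mathbb E\operatorname{gap}(x_t^*)_+\ge b\sqrt d/64$, as required. □

**Corollary 6.1** *Let the gains be* (3), *with $t_0\ge1$ and $0\le\eta<1$, and let $m\ge3$. Then* (7) *holds for $t\ge616m$. Moreover,* (8) *holds for $\Gamma_t\ge C/(1-\eta)$, where $C\ge1$ is the constant of Theorem 6.3.*

*Proof* For $s\le t$ we have $\gamma_s\le\gamma_t(t/s)^\eta$. Hence $\gamma_s\le2\gamma_t$ for $s\ge t/2$, and $t\gamma_t\ge(1-\eta)\Gamma_t$. The upper bounds follow from Theorems 6.1 and 6.2, together with $\operatorname{gap}\le1$. The lower bounds follow from Theorems 6.3 and 6.4. In (7), if $t\gamma_t<C$, then $\Gamma_t$ is bounded in terms of $\eta$, and Theorem 6.4 alone suffices. □
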